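\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{The de la Garza phenomenon in multi-factor polynomial regression: a characterization of the ellipse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In polynomial regression on an interval, every design is dominated in the Loewner order by a design with no more support points than parameters. This is the de la Garza phenomenon. We ask on which design regions it survives when there are several factors.

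For the full polynomial model of degree $d\ge2$ in $q\ge2$ factors we give a complete answer: the phenomenon occurs if and only if $q=d=2$ and the region is an ellipse. The region may be any compact set that is the closure of its interior; no convexity, smoothness or symmetry is assumed. The proof has two main parts. The first shows that an excess of support points in a conditional model is inherited by the full model. The second is a winding number argument for a family of $D$-optimal designs, which shows that every planar convex body other than an ellipse carries a seven-point second-order design that no other design dominates.
\end{abstract}

\section{Introduction}\label{sec1}

Before computing an optimal design one would like to know how many experimental conditions it will need. The most useful answers do not depend on the criterion. They exhibit a class of designs with small support whose members match or exceed every information matrix in the Loewner order \citep[Chapter 10]{Puk}. The prototype is the theorem of \citet{Garza}: in polynomial regression on an interval, as many points as parameters are enough. This property, now called the de la Garza phenomenon, has been established for many nonlinear models with one factor by \citet{Yang}, \citet{DM}, \citet{YS} and \citet{DS}, among others.

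Less is known for several factors. \citet{Hei} studied admissibility in multiple polynomial regression, and \citet{FKW} studied the supports of optimal designs on the simplex, the cube and the ball. Whether a saturated design can be $D$-optimal is the Fej\'er problem of interpolation theory; see \citet{Bos90,Bos22} and \citet{HL}. A general study of the phenomenon in multi-factor experiments was begun by \citet{DLY}. They proposed sufficient conditions in terms of the induced design space, and they showed that an admissible design has admissible conditional designs.

Lower bounds for support sizes come from the truncated moment problem \citep{dDS,dDK}. A dominating design in regression of degree $d$ must reproduce all moments of order less than $2d$, so the grid construction of \citet{dDK} excludes the phenomenon in high degree. For two factors their bound for even orders gives $(d-1)^2$ points, which exceeds the number of parameters from $d=8$ on. It gives nothing for the second-order model. \citet{BBS} found that on curves of genus one the number of atoms needed depends on the topology of the real curve.

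With several factors, the shape of the design region is a new variable. We ask \emph{on which regions de la Garza's theorem remains true}. We have not found this question in the literature. It cannot be decided from $D$-optimal designs alone: on a triangle, for example, the $D$-optimal second-order design is saturated although the phenomenon fails. We show that for degree at least two and at least two factors there is, up to affine maps, exactly one positive case, namely quadratic regression on a disc. The main work lies in excluding all other regions for the second-order model, including those arbitrarily close to a disc.

Section \ref{sec2} states the classification and its meaning for optimality criteria. Section \ref{sec3} presents the two results behind it, one on conditional models and one on planar convex bodies. Section \ref{sec4} treats the disc, mixture experiments and first-order models. The proofs are collected in Section \ref{sec5}.

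\section{Saturated designs and the shape of the design region}\label{sec2}

By a \emph{design region} we mean a nonempty compact set $\X\subset\R^q$ that is the closure of its interior. Ellipses and ellipsoids are understood to be solid. Let $\PP_m$ be the space of real polynomials in $q$ variables of total degree at most $m$. We consider the model
\begin{equation}\label{model}
y=f^\top(x)\theta+\text{error},\qquad x\in\X,
\end{equation}
where the errors are uncorrelated with constant variance and $f$ is the vector of the
\[
k=\binom{q+d}{d}
\]
monomials in $\PP_d$, $d\ge1$. A design $\xi$ is a probability measure on $\X$ with finite support. We write $\xi(p)=\int p\,d\xi$ and $M(\xi)=\int ff^\top d\xi$. We say that $\eta$ \emph{dominates} $\xi$, and write $\eta\succeq\xi$, if $M(\eta)-M(\xi)$ is nonnegative definite, that is, if
\[
\eta(s^2)\ge\xi(s^2)\qquad\text{for all }s\in\PP_d .
\]
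The same notation is used for arbitrary probability measures on $\X$.

Let $N_d(\X)$ be the least $n$ such that every design is dominated by a design with at most $n$ support points. This number is finite by Carath\'eodory's theorem and is invariant under invertible affine maps. It is at least $k$, because nonsingular information matrices exist. The \emph{de la Garza phenomenon} is the equality $N_d(\X)=k$.

\begin{theorem}\label{main}
Let $q\ge2$ and $d\ge2$, and let $\X\subset\R^q$ be a design region. The de la Garza phenomenon occurs in model \eqref{model} if and only if
\[
q=2,\qquad d=2\qquad\text{and}\qquad\X\text{ is an ellipse}.
\]
For $d\ge3$ we have $N_d(\X)\ge k+q-1$ on every design region.
\end{theorem}

The last bound is of interest in low degrees; for large $d$ the bound of \citet{dDK} is larger. We do not determine $N_d(\X)$ in general.

A failure of the phenomenon is always visible with a standard criterion. Information functions are understood in the sense of \citet[Chapter 5]{Puk}.

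\begin{theorem}\label{crit}
For model \eqref{model} the following statements are equivalent.
\begin{itemize}
\item[(a)] $N_d(\X)=k$.
\item[(b)] For every information function there is an optimal design with at most $k$ support points.
\item[(c)] For every positive definite matrix $B$, some design with $k$ support points minimizes $\tr(BM^{-1}(\xi))$.
\end{itemize}
\end{theorem}

The criterion in (c) is the $A$-criterion after a change of basis. Hence we obtain the following consequence.

\begin{corollary}
Let $q,d\ge2$. Except for quadratic regression on an ellipse, there is a basis of $\PP_d$ in which every $A$-optimal design has more than $k$ support points.
\end{corollary}

\begin{remark}
Theorem 2.2(b) of \citet{DLY} assumes that $x\mapsto\|f(x)\|$ takes different values at different regression vectors. This never holds in our setting when $q\ge2$, since $f$ is injective and a continuous real function on a disc is not. We note also that the condition, as stated in the preprint of March 2020, is not sufficient for a saturated optimal design. For $f(x)=x$ on $\{(1,0),(0,2),(1,2)\}$ the three lengths are distinct, but the uniform design has determinant $4/3$ and every two-point design has determinant at most $1$. Our proofs do not use that result.
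\end{remark}

\section{Rigid sets and conditional models}\label{sec3}

A finite set $S\subset\X$ is called \emph{rigid} if, for each design $\xi$ on $S$, the only probability measure on $\X$ that dominates $\xi$ is $\xi$ itself. Such designs are admissible and are determined by their information matrices. A finite set $S$ is called \emph{$m$-independent} if every function on $S$ is the restriction of a polynomial in $\PP_m$.

\begin{example}\label{tri}
Let $d=2$, and let $\X$ be a triangle with barycentric coordinates $\beta_1,\beta_2,\beta_3$. The polynomial
\[
p=\sum_{i<j}\beta_i\beta_j(\beta_i-\beta_j)^2
\]
is nonnegative on $\X$. Its zeros in $\X$ are the vertices, the midpoints of the edges and the centroid. If $y_i$ is the linear part of $\beta_i$, then $y_1+y_2+y_3=0$ and the quartic part of $p$ is $-(y_1^2+y_2^2+y_3^2)^2$. By Lemmas \ref{cert} and \ref{interp} below, the seven zeros form a rigid set.
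\end{example}

Clearly $N_d(\X)\ge|S|$ for every rigid set $S$. Large rigid sets are hard to find in a general region, but the next result makes use of small ones.

\begin{theorem}\label{lift}
Let $1\le e\le d-1$, and let $S\subset\X$ be rigid and $(2d-e)$-independent. Let $\lambda_1,\dots,\lambda_r\in\PP_e$ vanish on $S$, and put
\[
W=\lambda_1\PP_{d-e}+\dots+\lambda_r\PP_{d-e}.
\]
Let $\xi$ be a design with support $S$, and let $\zeta$ be a design with nonsingular information matrix. Then for all sufficiently small $\eps>0$, every design that dominates $(1-\eps)\xi+\eps\zeta$ has at least $|S|+\dim W$ support points.
\end{theorem}

Following \citet{DLY}, we call the restriction of \eqref{model} to a section $\X\cap\Pi$ by an affine subspace $\Pi$ a \emph{conditional model}. Their Theorem 3.1 passes admissibility from the full model to the conditional models. Theorem \ref{lift} passes a lower bound in the opposite direction.

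\begin{corollary}\label{section}
Let $d\ge2$, and let $\Pi$ be an affine subspace of dimension $q'$. If $S\subset\X\cap\Pi$ is $(2d-1)$-independent and rigid in the conditional model, then
\[
N_d(\X)-\binom{q+d}{d}\ \ge\ |S|-\binom{q'+d}{d}.
\]
\end{corollary}

For the second-order model this reduces the classification to sections of dimension at most three. The decisive case is the plane, where Example \ref{tri} turns out to be typical.

\begin{theorem}\label{seven}
Let $d=2$, and let $\X\subset\R^2$ be a convex design region that is not an ellipse. Then $\X$ contains a rigid set of seven points, no four of which are collinear.
\end{theorem}

The proof is indirect. If there were no such set, a family of heteroscedastic $D$-optimal design problems, indexed by a disc, would have unique solutions with five support points on $\partial\X$. Along the boundary of the index disc, three of these points stay almost fixed, while the other two follow the ends of a chord through half a turn. Such a motion cannot be extended continuously to the disc. The idea of finding an obstruction by moving nodes along a loop goes back to \citet{Mai}.

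\section{Some applications}\label{sec4}

\subsection{Second-order designs on a disc}

Let $\X$ be a disc, let $d=2$, and fix $z_0\in\partial\X$. The proof of Theorem \ref{main} gives an explicit class of designs: every design is dominated by one that uses only $z_0$, at most four further boundary points, and at most one interior point. For rotation invariant criteria the familiar regular pentagon with a centre point \citep{BH} already suffices. The statement here also covers criteria without symmetry, such as the average prediction variance over an off-centre subregion.

The property is unstable. If a linear constraint removes a cap from the disc, however small, then for some linear criterion every optimal design has at least seven points. A rigid set for this region is constructed explicitly in Step 1 of Section \ref{pfseven}.

\subsection{Mixture experiments}

For the quadratic mixture model with three ingredients, the $D$-optimal design has $k=6$ points \citep{Kie61}. The rigid set of Example \ref{tri} is the support of the weighted centroid designs studied by \citet{DP}. By Lemma \ref{segment} below, one never needs more than the vertices, one further point on each edge and one interior point. Thus $N_2=7$ for the triangle.

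Theorem \ref{main} shows that linear constraints on the ingredients cannot restore the phenomenon. It fails on every polytope of dimension at least two, for every degree $d\ge2$.

\subsection{First-order models}

For $d=1$ more regions are possible, and we do not classify them all. Polytopes and ellipsoids are covered by the following result, whose second part is a direct consequence of a matrix decomposition of \citet{SZ}.

\begin{theorem}\label{first}
Let $d=1$. On a convex polytope the de la Garza phenomenon occurs if and only if the polytope is a simplex. It occurs on every ellipsoid.
\end{theorem}

Together with Theorem \ref{main} and de la Garza's theorem, this gives the following list.

\begin{corollary}
There is a design region in $\R^q$ on which polynomial regression of degree $d$ shows the de la Garza phenomenon if and only if $q=1$, or $d=1$, or $(q,d)=(2,2)$. In each of these cases the ball is such a region.
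\end{corollary}

These are exactly the pairs for which every nonnegative polynomial of degree $2d$ in $q$ variables is a sum of squares \citep{Hil}. We do not know a direct derivation of either statement from the other.

\section{Appendix: proofs}\label{sec5}

\subsection{Preliminaries}

Lemmas \ref{mom} and \ref{segment} are standard in the theory of admissible polynomial designs \citep[compare][]{Kie59,Hei}. Lemma \ref{cert} adapts the use of successive zero sets of nonnegative polynomials in the moment problem \citep{Fia}. We include the short proofs.

Let $\CC$ be the cone of polynomials $p_0-\sum_is_i^2$ with $p_0\in\PP_{2d-1}$ and $s_i\in\PP_d$.

\begin{lemma}\label{mom}
If $\eta\succeq\xi$, then $\eta(p)=\xi(p)$ for $p\in\PP_{2d-1}$, and $\eta(p)\le\xi(p)$ for $p\in\CC$.
\end{lemma}

\begin{proof}
Put $\Delta=\eta-\xi$. The bilinear form $(u,v)\mapsto\Delta(uv)$ is nonnegative definite on $\PP_d$, and $\Delta$ vanishes on $\PP_0$. Suppose that $\Delta$ vanishes on $\PP_{2j}$, where $j\le d-1$. By the Cauchy--Schwarz inequality, $\Delta(uv)=0$ for $u\in\PP_j$ and $v\in\PP_d$, so $\Delta$ vanishes on $\PP_{j+d}$. If $j\le d-2$, this space contains $\PP_{2j+2}$. By induction we reach $j=d-1$, which gives the first assertion. The second follows from it.
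\end{proof}

\begin{lemma}\label{cert}
Let $\X_0$ be a compact set and let $p_1,\dots,p_r\in\CC$. Put $\X_j=\{x\in\X_{j-1}:p_j(x)=0\}$, and assume that $p_j\ge0$ on $\X_{j-1}$ for $j=1,\dots,r$. If $\X_r$ is finite and $(2d-1)$-independent, then it is rigid in $\X_0$.
\end{lemma}

\begin{proof}
Let $\xi$ be a design on $\X_r$, and let $\eta\succeq\xi$. If $\eta$ is carried by $\X_{j-1}$, then $0\le\eta(p_j)\le\xi(p_j)=0$, so $\eta$ is carried by $\X_j$. Hence both measures live on $\X_r$. They agree on $\PP_{2d-1}$ and are therefore equal.
\end{proof}

\begin{lemma}\label{interp}
Let $m\ge2$. A set of at most $2m+1$ points in the plane, no four of which are collinear, is $m$-independent.
\end{lemma}

\begin{proof}
Fix a point $z$ of the set. Each line through $z$ contains at most two of the other points. List the other points as $y_1,y_2,\dots$ so that two points on the same line through $z$ are consecutive. Then the line through $y_i$ and $y_{i+m}$ misses $z$. Hence the other points are covered by at most $m$ lines that miss $z$. The product of their equations vanishes at all points of the set except $z$.
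\end{proof}

\begin{lemma}\label{segment}
Let $d=2$. Every design is dominated by a design that has at most one support point in the relative interior of each segment contained in $\X$.
\end{lemma}

\begin{proof}
The set of information matrices is compact. Among the designs dominating the given one, choose $\eta$ with maximal $\tr M(\eta)$. Suppose that a segment, parametrized by $t\in[a,b]$, contains support points $t_1<t_2$ in $(a,b)$. Let $D$ be the divided difference at the nodes $a,t_1,(t_1+t_2)/2,t_2,b$, regarded as a signed measure. It has total mass zero, and its coefficients have signs $+,-,+,-,+$. So $\eta+\delta D$ is a design for small $\delta>0$. For $s\in\PP_2$, the number $D(s^2)$ is the square of the coefficient of $t^2$ in $s$ along the segment. Thus $\eta+\delta D$ dominates $\eta$ and has larger trace, a contradiction.
\end{proof}

We use the theorem of \citet{KW} in the following form. Let $g$ be a continuous vector of $n$ linearly independent functions on a compact set. Then all $D$-optimal designs have the same nonsingular information matrix $M$, and $g^\top M^{-1}g\le n$, with equality at their support points.

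We call $E\in\PP_2$ \emph{circumscribed} if its quadratic part is negative definite and $E\ge0$ on $\X$. Its zeros in $\X$ are its \emph{contact points}; they lie on $\partial\X$. Applying the Kiefer--Wolfowitz theorem to $g=(1,x^\top)^\top$ gives a circumscribed polynomial $q+1-g^\top M^{-1}g$ with $q+1$ affinely independent contact points.

\subsection{Proof of Theorem \ref{main}}

We use the results of Section \ref{sec3}, which are proved independently below.

\medskip\noindent\emph{(a) Quadratic regression on an ellipse.}
We may take $\X$ to be the unit disc. By Lemma \ref{segment} it suffices to consider a design with at most one interior point. On the circle, $\PP_4$ restricts to the trigonometric polynomials of degree at most four. Consider the closed convex cone of the corresponding moment vectors of positive measures. From the moment vector of the boundary part of the design, subtract the largest multiple of the moment vector of $z_0\in\partial\X$ that leaves it in the cone. The remainder lies on the boundary of the cone, so it annihilates a nonzero nonnegative trigonometric polynomial of degree at most four. Such a polynomial has at most four zeros. Thus the boundary part can be replaced by a measure on $z_0$ and at most four other points without changing the information matrix. Hence $N_2(\X)=6$.

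\medskip\noindent\emph{(b) The case $d\ge3$.}
Assume that $0$ is an interior point of $\X$. Let $a_i<0<b_i$ be the smallest and largest coordinates of points of $\X$ on the $i$th axis. Choose $d-1$ further points of $\X$ on this axis, with distinct nonzero coordinates $t_{ij}$. Let $S$ be the set of all these $q(d+1)$ points, and put
\[
\pi_i(t)=(t-a_i)(b_i-t)\prod_{j=1}^{d-1}(t-t_{ij})^2,
\]
\[
p_1=\sum_{i<j}x_i^2x_j^2,\qquad p_2=1-q+\sum_{i=1}^q\frac{\pi_i(x_i)}{\pi_i(0)} .
\]
Both polynomials belong to $\CC$, the first because $4\le 2d-1$. The zero set of $p_1$ is the union of the axes, and $p_2=\pi_i/\pi_i(0)$ on the $i$th axis.

For a point of $S$ on the $i$th axis, multiply $x_i$ by the $d$ factors $x_i-t$ belonging to the other points of $S$ on that axis. The product vanishes on all of $S$ except the given point. So $S$ is $(d+1)$-independent, and $d+1\le2d-2$. By Lemma \ref{cert}, $S$ is rigid.

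Apply Theorem \ref{lift} with $e=2$ and the polynomials $x_ix_j$, $i<j$. The space $W$ is spanned by the monomials in $\PP_d$ that involve at least two variables, so $\dim W=k-1-qd$. Therefore
\[
N_d(\X)\ge q(d+1)+k-1-qd=k+q-1 .
\]

From now on $d=2$. In each remaining case we find a section to which Corollary \ref{section} applies with right-hand side $1$.

\medskip\noindent\emph{(c) $\X$ is not convex.}
Since $\X$ is the closure of its interior, there are two interior points whose connecting segment leaves $\X$. Let $\Pi$ be the line through them. Let $t_1$ and $t_4$ be the extreme points of $\X\cap\Pi$, and let $(t_2,t_3)$ be a component of $\Pi\setminus\X$ between the two interior points. Then $t_1<t_2<t_3<t_4$, and $-\prod_i(t-t_i)\ge0$ on $\X\cap\Pi$. The four points are $3$-independent, and by Lemma \ref{cert} they are rigid in the conditional model, which has three parameters.

\medskip\noindent\emph{(d) $\X$ is convex and is not an ellipsoid.}
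Assume that $0$ is an interior point. It is classical that some planar section through $0$ is not an ellipse \citep[\S16]{Bus}. Indeed, let $\gamma$ be the gauge function of $\X$, and put
\[
A(x)=\gamma(x)\gamma(-x),\qquad b(x)=\tfrac12\big(\gamma(x)-\gamma(-x)\big).
\]
On a plane where the section is an ellipse $\{A_0+2b_0\le1\}$, with a quadratic form $A_0$ and a linear form $b_0$, we have $\gamma=b_0+(b_0^2+A_0)^{1/2}$. Hence $A=A_0$ and $b=b_0$ there. If all sections were ellipses, $b$ would be linear on $\R^q$ and $A$ would satisfy the parallelogram law, so $\X=\{A+2b\le1\}$ would be an ellipsoid.

On a section that is not an ellipse, Theorem \ref{seven} and Lemma \ref{interp} give a rigid $3$-independent set of seven points. The conditional model has six parameters.

\medskip\noindent\emph{(e) $\X$ is an ellipsoid and $q\ge3$.}
It suffices to find a rigid $3$-independent set of eleven points in the unit ball of $\R^3$. On the sphere use the stereographic coordinate $z=(x_1+ix_2)/(1-x_3)$, and put
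\[
h(z)=\bar z(z^3-6)-7z^2,\qquad r=\frac{|h(z)|^2}{(1+|z|^2)^4}.
\]
The equation $h=0$ is a case of the three-mass gravitational lens equation with ten images \citep{MPW}. The functions $z^a\bar z^b/(1+|z|^2)$ with $a,b\in\{0,1\}$ are affine in $x$, and $|h|^2$ has degree four in each of $z$ and $\bar z$. Hence $r$ is the restriction of a real polynomial in $\PP_4$, again denoted by $r$. Its value at the north pole is $1$.

If $h(z)=0$ and $z\ne0$, then $z^3(|z|^2-7)=6|z|^2$, so $z^3$ is real. Writing $z=t\omega$ with $t$ real and $\omega^3=1$, we find
\[
h(z)=\omega^2\,t\,(t+1)(t+2)(t-3).
\]
So $r$ has exactly ten zeros on the sphere: the south pole and the vertices of three triangles in different horizontal planes. Let $S$ consist of these points and the centre.

Each of the ten points is separated from the other nine by a product of three affine functions. For the pole take the three horizontal planes. For a vertex take the planes of the other two triangles and the plane through the pole and the two remaining vertices of its own triangle. The centre is separated from the ten points by $1-|x|^2$. Hence $S$ is $3$-independent.

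Finally put $p_1=|x|^2(1-|x|^2)$ and $p_2=r+Cp_1$. The form $|x|^4$ is a positive definite quadratic form in the monomials of degree two. Therefore $p_1\in\CC$, and $p_2\in\CC$ for large $C$. By Lemma \ref{cert}, $S$ is rigid. \qed

\subsection{Proof of Theorem \ref{crit}}

Information functions are isotonic and upper semicontinuous, and $1/\tr(BM^{-1})$, extended by zero to singular matrices, is one of them. Thus (a) implies (b), and (b) implies (c).

Assume (c), and let $M_0$ be a nonsingular information matrix. Let $M_n$ minimize $\tr\exp(n(M_0-M))$ over all information matrices $M$, and put $G_n=\exp(n(M_0-M_n))$. Since $\tr G_n\le k$, we have
\[
M_n\ge M_0-n^{-1}(\log k)I ,
\]
so $M_n$ is nonsingular for large $n$. The first-order condition for the minimum is $\tr(G_n(M-M_n))\le0$ for all information matrices $M$.

With $B=M_nG_nM_n$, the strictly convex function $\tr(BM^{-1})$ has gradient $-G_n$ at $M_n$. So $M_n$ is its unique minimizer, and by (c) it belongs to a $k$-point design. The designs with at most $k$ points form a compact set, and a limit point dominates $M_0$. A singular $M_0$ is handled by approximation and the same compactness. \qed

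\subsection{Proofs of Theorem \ref{lift} and Corollary \ref{section}}

Put $\xi_\eps=(1-\eps)\xi+\eps\zeta$. Let $\eps\to0$ along an arbitrary sequence, and let $\eta_\eps\succeq\xi_\eps$ be arbitrary designs. It suffices to show that $\eta_\eps$ eventually has at least $|S|+\dim W$ support points.

Every weak limit point of $\eta_\eps$ dominates $\xi$. By rigidity, $\eta_\eps\to\xi$ weakly. In particular $\Delta_\eps=\eta_\eps-\xi_\eps$ tends to zero on each polynomial.

Let $\lambda$ be one of $\lambda_1,\dots,\lambda_r$. As $2e\le2d-1$, Lemma \ref{mom} gives
\begin{equation}\label{small}
\eta_\eps(\lambda^2)=\xi_\eps(\lambda^2)=\eps\,\zeta(\lambda^2).
\end{equation}
For $u\in\PP_{d-e}$ and $v\in\PP_d$, the Cauchy--Schwarz inequality for $\Delta_\eps$ and \eqref{small} yield
\[
\Delta_\eps(\lambda uv)^2\le\Delta_\eps(\lambda^2u^2)\,\Delta_\eps(v^2)
\le\big(\max_\X u^2\big)\,\eta_\eps(\lambda^2)\,\Delta_\eps(v^2)=o(\eps).
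\]
Moreover $\xi_\eps(\lambda uv)=O(\eps)$, and the products $uv$ span $\PP_{2d-e}$. Hence $\eta_\eps(\lambda c)=o(\sqrt\eps)$ for every $c\in\PP_{2d-e}$.

Now let $h$ be a polynomial of any degree, and choose $c\in\PP_{2d-e}$ with $c=h$ on $S$. By \eqref{small} and weak convergence,
\[
\eta_\eps\big(\lambda(h-c)\big)^2\le\eta_\eps(\lambda^2)\,\eta_\eps\big((h-c)^2\big)=o(\eps).
\]
So $\eta_\eps(\lambda h)=o(\sqrt\eps)$, and consequently
\begin{equation}\label{orth}
\eta_\eps(sh)=o(\sqrt\eps)\qquad\text{for every }s\in W\text{ and every polynomial }h.
\end{equation}

For $z\in S$ let $c_z$ be a polynomial equal to $1$ at $z$ and to $0$ on the rest of $S$. Let $s_1,\dots,s_m$ be a basis of $W$. Consider the Gram matrix in $L^2(\eta_\eps)$ of the functions $c_z$ and $s_i/\sqrt\eps$. Its first diagonal block tends to the diagonal matrix of the weights of $\xi$. Its second diagonal block is bounded below by the positive definite matrix $(\zeta(s_is_j))$, because $W\subset\PP_d$ and $\eta_\eps\succeq\xi_\eps$. The off-diagonal blocks tend to zero by \eqref{orth}. So the Gram matrix is eventually nonsingular. The dimension of $L^2(\eta_\eps)$ is the number of support points, and Theorem \ref{lift} follows.

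For the corollary, let $\Pi$ be defined by affine equations $\lambda_1=\dots=\lambda_r=0$. If $\eta$ dominates a design on $S$, then $\eta(\sum_i\lambda_i^2)=0$ by Lemma \ref{mom}. So $\eta$ is carried by $\Pi$, and $S$ is rigid in $\X$. Apply the theorem with $e=1$. The space $W$ is the kernel of the restriction of $\PP_d$ to $\Pi$, and it has dimension $\binom{q+d}{d}-\binom{q'+d}{d}$. \qed

\subsection{Proof of Theorem \ref{seven}}\label{pfseven}

Assume that $\X$ contains no rigid set of seven points with no four collinear. By Lemma \ref{interp}, seven points with no four collinear are $3$-independent, so they cannot arise as the final set in Lemma \ref{cert}. Nonnegative binary forms are sums of squares. Hence $\CC$ consists of the polynomials in $\PP_4$ whose quartic part is nonpositive.

\medskip\noindent\textbf{Step 1.} \emph{A circumscribed polynomial $E$ has at most three contact points.}

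Let $Z$ be the set of contact points, and let $L=\{\ell=0\}$ be a line that meets the interior of $\X$. The polynomial $p_1=\ell^2E$ lies in $\CC$, is nonnegative on $\X$, and has zero set $Z\cup(L\cap\X)$ there.

Suppose that the restriction of $r\in\PP_4$ to $L$ has degree four and a negative leading coefficient. Then $p_2=r+Cp_1\in\CC$ for large $C$. Indeed, on the unit circle the quartic part of $r$ is negative near the two directions of $L$, and that of $p_1$ is negative away from them. By Lemma \ref{cert}, we reach a contradiction if we find such an $r$ that is nonnegative on $Z\cup(L\cap\X)$ and has exactly seven zeros there, three of them on $L$. No four of these are collinear, since any other line contains at most two points of $Z$ and one point of $L$.

If $|Z|=4$, choose $L$ disjoint from $Z$, and parametrize $L\cap\X$ by $t\in[0,1]$. Extend $t(1-t)(t-\frac12)^2$ to a polynomial in $\PP_4$. Adding $\ell$ times a suitable cubic makes it vanish on $Z$. This gives the required $r$.

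Now let $|Z|\ge5$. Since $\X$ is convex and is not an ellipse, $Z$ is a proper closed subset of the curve $\{E=0\}$. Choose a component arc of its complement, with end points $u,v\in Z$, and a point $y$ of this open arc. Choose three further points $z_1,z_2,z_3\in Z$. Let $m$ be an affine function that vanishes at $u,v$ and is negative at $y$. Let $T_i$ be an affine function that vanishes at $z_i$ and is positive on the rest of the curve. Then
\[
r_0=m\,T_1T_2T_3
\]
is nonnegative on $Z$, its zeros in $Z$ are $u,v,z_1,z_2,z_3$, and $r_0(y)<0$.

Let $L$ be the line $z_1+t(y-z_1)$. It separates $u$ from $v$, so it meets the interior of the triangle $uvz_1\subset\X$. Since $y\notin\X$, the set $L\cap\X$ corresponds to an interval $[0,b]$ with $0<b<1$. Put $\pi(t)=\kappa\,t(b-t)(t-b/2)^2$, where $\kappa>0$ is determined by $\pi(1)=r_0(y)$. On $L$ the difference $\pi-r_0$ vanishes at $t=0$ and $t=1$, which are the zeros of $E$. So it equals $Es$ on $L$ for some $s\in\PP_2$. The polynomial $r=r_0+Es$ agrees with $r_0$ on $Z$ and with $\pi$ on $L$, and it has the required properties.

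\medskip\noindent\textbf{Step 2.} \emph{Let $0$ be an interior point of $\X$. Let $p=A_2+A_3-H$, where $A_2,A_3,H$ are forms of degrees $2,3,4$ and $H$ is positive definite. If $p\ge0$ on $\partial\X$, then $p\ge0$ on $\X$, and $p$ has at most five zeros on $\partial\X$.}

For $u\ne0$ the function $p(tu)/t^2=A_2(u)+tA_3(u)-t^2H(u)$ is strictly concave in $t$. It is nonnegative at both ends of the chord of $\X$, and so it is positive between them. Thus $A_2$ is positive definite, $p\ge0$ on $\X$, and the zero set $Z$ of $p$ in $\X$ consists of $0$ and boundary points. Suppose that $|Z|\ge7$.

No four points of $Z$ are collinear. Otherwise the two middle ones would be double zeros, and the restriction of $p$ to the line, which has degree four, would have six zeros counted with multiplicity.

Next, $p$ is irreducible over $\R$. Since $H$ is definite, a proper factorization would have two quadratic factors. The product of their lowest homogeneous parts is $A_2$, which has no real linear factor. So one factor is a multiple of $A_2$, and $p=A_2E$. Then $E$ is circumscribed and has at least six contact points, contrary to Step 1.

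For every $r\in\PP_4$ and large $C$, the polynomial $r+Cp$ lies in $\CC$ and agrees with $r$ on $Z$. Hence, after $p_1=p$, arbitrary elements of $\PP_4$ may be used in Lemma \ref{cert}. Let $\mu(x)\in\R^{14}$ be the vector of nonconstant monomials in $\PP_4$, so that elements of $\PP_4$ are affine functions of $\mu$.

We first pass to a finite set $Z'\subset Z$ with at least seven points. If $Z$ is finite, take $Z'=Z$. Otherwise, by B\'ezout's theorem, the only elements of $\PP_4$ with infinitely many zeros in $Z$ are the multiples of $p$. So the compact set $K=\conv\mu(Z)$ has dimension $13$, and its relative boundary has Hausdorff dimension $12$. The convex combinations of at most six points $\mu(x)$ with $p(x)=0$ form a semialgebraic set of dimension at most $6+5=11$. Choose a relative boundary point of $K$ outside this set. A proper supporting hyperplane at that point gives an $r\in\PP_4$ that is nonnegative on $Z$, is not identically zero on $Z$, and has at least seven zeros in $Z$. These zeros form a finite set $Z'$.

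By Lemma \ref{interp} with $m=4$, any eight or fewer points of $\mu(Z')$ are affinely independent. So the polytope $\conv\mu(Z')$ has dimension at least six. It has a face of dimension six, possibly the whole polytope, and this face contains exactly seven points of $\mu(Z')$. The corresponding points are the zeros in $Z'$ of an element of $\PP_4$ that is nonnegative on $Z'$. By Lemma \ref{cert} they form a rigid set, a contradiction.

\medskip\noindent\textbf{Step 3.} \emph{A continuous family of five-point designs.}

Fix a circumscribed $E$ with three affinely independent contact points $v_1,v_2,v_3$. By Step 1 it has no others. Take an interior point of $\X$ as origin, and put
\[
g(x)=(x_1,x_2,x_1^2,x_1x_2,x_2^2)^\top .
\]
These functions are linearly independent on $\partial\X$, because a combination that vanishes there has three zeros on every line through $0$.

Let $\mathcal Q$ be the convex set of nonnegative quadratic forms on $\R^2$ with trace one. For $Q\in\mathcal Q$ and $\eps>0$, the polynomial
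\[
w=QE+\eps|x|^2
\]
is positive on $\partial\X$. Let $M$ be the $D$-optimal information matrix for the regression vector $g/\sqrt w$ on $\partial\X$, and put $\sigma=\frac15g^\top M^{-1}g$. By the Kiefer--Wolfowitz theorem, $w-\sigma\ge0$ on $\partial\X$, with equality on the support of each optimal design. The polynomial $w-\sigma$ has the form required in Step 2. Therefore
\begin{equation}\label{kw}
0\le\sigma\le w\qquad\text{on }\X,
\end{equation}
and $w-\sigma$ has at most five zeros on $\partial\X$.

An optimal design needs five points, and a saturated $D$-optimal design has equal weights. So the optimal design is unique and is uniform on a five-point set $S(Q,\eps)$. For fixed $\eps$, this set depends continuously on $Q$: if $Q_n\to Q$, every limit point of the optimal designs for $Q_n$ is optimal for $Q$.

Identify $\R^2$ with $\mathbb C$, and define
\[
F_\eps(Q)=\prod_{z\in S(Q,\eps)}z .
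\]
This function is continuous and has no zero on $\mathcal Q$. Put $\ell_\alpha=x_2\cos\alpha-x_1\sin\alpha$. The forms $\ell_\alpha^2$, $0\le\alpha\le\pi$, trace a closed curve in the convex set $\mathcal Q$. Hence for every $\eps>0$,
\begin{equation}\label{wind}
\alpha\mapsto F_\eps(\ell_\alpha^2),\quad0\le\alpha\le\pi,\quad\text{has winding number $0$ about the origin.}
\end{equation}

\medskip\noindent\textbf{Step 4.} \emph{The limit $\eps\to0$.}

Let $a_\alpha$ and $b_\alpha$ be the points of $\partial\X$ in the directions $e^{i\alpha}$ and $-e^{i\alpha}$. They depend continuously on $\alpha$. Let $T_\alpha$ be the multiset $\{a_\alpha,b_\alpha,v_1,v_2,v_3\}$. Its elements are the zeros of $\ell_\alpha^2E$ on $\partial\X$. We claim that
\begin{equation}\label{limit}
S_n:=S(\ell_{\alpha_n}^2,\eps_n)\to T_\alpha\quad\text{as multisets, whenever }\alpha_n\to\alpha\text{ and }\eps_n\to0 .
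\end{equation}
Write $w_n,M_n,\sigma_n$ for the corresponding objects of Step 3.

(i) \emph{All limit points of the sets $S_n$ lie in $T_\alpha$.} Integrating \eqref{kw} over $\X$ shows that the matrices $M_n^{-1}$ are bounded. So every limit point of $\sigma_n$ is a sum $\sum_js_j^2$ with $s_j\in\PP_2$, and this sum is at most $\ell_\alpha^2E$ on $\X$. Each $s_j$ vanishes on the chord from $a_\alpha$ to $b_\alpha$, so $s_j=\ell_\alpha u_j$ with $u_j$ affine. Then $\sum_ju_j^2\le E$ on $\X$ off the chord, and by continuity on all of $\X$. Thus $u_j$ vanishes at $v_1,v_2,v_3$, and so $u_j=0$. We conclude that $\sigma_n\to0$ uniformly on $\X$. Since $w_n=\sigma_n$ on $S_n$ and $w_n\to\ell_\alpha^2E$, the assertion follows.

(ii) \emph{The claim holds if the five points of $T_\alpha$ are distinct.} Call such an $\alpha$ regular. The vectors $g(z)$, $z\in T_\alpha$, are then linearly independent. Indeed, a combination of the components of $g$ that vanishes on $T_\alpha$ vanishes at $a_\alpha$, $0$ and $b_\alpha$. So it equals $\ell_\alpha u$, where $u$ is affine and vanishes at $v_1,v_2,v_3$.

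Pass to a subsequence along which the five points of $S_n$ converge. Given $z\in T_\alpha$, choose $z_n\in T_{\alpha_n}$ with $z_n\to z$, and write $g(z_n)=\sum_{x\in S_n}\beta_xg(x)$. Since $M_n=\frac15\sum_{x\in S_n}g(x)g(x)^\top/w_n(x)$, we have
\[
\eps_n\sum_{x\in S_n}\beta_x^2|x|^2\le\sum_{x\in S_n}\beta_x^2w_n(x)=\sigma_n(z_n)\le w_n(z_n)=\eps_n|z_n|^2 .
\]
So the coefficients $\beta_x$ stay bounded, and $g(z)$ lies in the span of the values of $g$ at the five limit points. This span is therefore $\R^5$, and the limit points are distinct. By (i) they form $T_\alpha$.

(iii) \emph{The claim holds for all $\alpha$.} There are at most three non-regular values modulo $\pi$; let $\alpha$ be one of them. Choose arbitrarily small disjoint open discs $U_j$ around the distinct points of $T_\alpha$. By (i) there is a $\rho>0$ such that
\[
S(\ell_{\alpha'}^2,\eps)\subset\bigcup_jU_j\qquad\text{for }|\alpha'-\alpha|\le\rho,\quad0<\eps\le\rho .
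\]
By the continuity in Step 3, for fixed $\eps$ the number of these points in $U_j$ does not depend on $\alpha'\in[\alpha-\rho,\alpha+\rho]$. Fix a regular $\alpha'$ in this interval, so close to $\alpha$ that $T_{\alpha'}$ and $T_\alpha$ have equally many points in each $U_j$, counted with multiplicity. By (ii), $S(\ell_{\alpha'}^2,\eps)$ has the same counts for all small $\eps$. Hence so does $S_n$ for large $n$. This proves \eqref{limit}.

It follows from \eqref{limit} that, as $\eps\to0$,
\[
F_\eps(\ell_\alpha^2)\ \longrightarrow\ a_\alpha b_\alpha v_1v_2v_3=-|a_\alpha|\,|b_\alpha|\,v_1v_2v_3\,e^{2i\alpha}
\]
uniformly for $\alpha\in[0,\pi]$. The limit curve avoids the origin and has winding number $1$. This contradicts \eqref{wind} and proves Theorem \ref{seven}. \qed

\subsection{Proof of Theorem \ref{first}}

Squares of affine functions are convex. So on a convex region every design is dominated by a design on the extreme points. This settles the simplex.

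For the unit ball we may thus assume that $\tr(JM(\xi))=0$, where $J=\mathrm{diag}(1,-1,\dots,-1)$. By \citet{SZ}, a nonnegative definite matrix $M$ of rank $n$ with $\tr(JM)=0$ is a sum of $n$ matrices $yy^\top$ with $y^\top Jy=0$. Each such $y$ is a multiple of $(1,x^\top)^\top$ with $|x|=1$. Hence $M(\xi)$ is attained with at most $q+1$ points.

Finally let $\X$ be a polytope with $N_1(\X)=q+1$. Let $E_0$ be circumscribed, with a set $T$ of $q+1$ affinely independent contact points. Let $\beta_0,\dots,\beta_q$ be the barycentric coordinates with respect to $T$.

We first show that a circumscribed $E$ that vanishes on $T$ has no other contact point. By strict concavity its contact set $Z$ consists of vertices, so it is finite. Let $\xi$ be a design on $Z$, and let $\eta\succeq\xi$. By Lemma \ref{mom}, $\eta(E)=\xi(E)=0$. So $\eta$ is carried by $Z$, and $M(\eta)=M(\xi)$ because the quadratic part of $E$ is definite. The information matrices of designs on $Z$ are therefore covered by finitely many convex hulls of at most $q+1$ points, and they form a set of dimension at most $q$. But at a point $z\in Z\setminus T$ some product $\beta_i\beta_j$ with $i\ne j$ would be nonzero. Then $T\cup\{z\}$ would be $2$-independent, and the dimension would be at least $q+1$. Hence $Z=T$.

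If $\X\ne\conv T$, some $\beta_i$ is negative at a vertex of $\X$. For $0\le s<1$ the polynomial
\[
E_s=(1-s)E_0+s\,\beta_i(1-\beta_i)
\]
is strictly concave and vanishes on $T$. For $s=0$ it is positive at all vertices outside $T$, and for $s$ near $1$ it is negative at one of them. At the first $s$ for which it vanishes at a vertex outside $T$, it is circumscribed and has an additional contact point. This contradiction shows that $\X$ is a simplex. \qed

\end{document}
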